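\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\CM}{cm}
\DeclareMathOperator{\tr}{tr}

\title{The cosine measure relative to several subspaces at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine measure relative to a subspace is defined for directions that need not lie in the subspace, so one set of directions can serve several subspaces. This paper studies the best relative cosine measure that $k+s$ directions can guarantee on all of $p$ given subspaces of dimension $k$. For the worst family of subspaces, its square has order $\min\{1,k^{-1}\ln(1+s/(pk))\}$. This holds up to a factor $O(\ln(2pk))$ for every $s\ge2$, and up to absolute constants if also $s\ge\min\{\sqrt k,\ln(2k)+\sqrt{\ln p}\}$. The formula fails for $s=1$: for fixed $k$, the best guarantee then decays like $1/p$ instead of $1/\sqrt p$. The main tool is a plank theorem for subspaces. It provides a subspace of dimension at most $k+\lceil\sqrt k\rceil$ on which every unit vector of each given subspace has a projection of length at least $1/\sqrt{60p}$.
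\end{abstract}

\section{Introduction}\label{sec:intro}

The quality of the poll directions in a direct-search method is described by their \emph{cosine measure} \cite{KLT}. Motivated by methods that work in subspaces, Audet, Hare and Jarry-Bolduc \cite{AHJ} introduced the \emph{cosine measure $\CM_L(D)$ of a set $D$ relative to a subspace $L$}. Their test for positive spanning, their gradient bounds and their algorithm concern sets contained in $L$. The definition does not require this, and for an arbitrary finite set they show that $\CM_L(D)$ is at least the classical cosine measure.

Suppose that one set $D$ must serve $p$ subspaces of dimension $k$, for instance because the gradient lies in one of them and it is not known which. The results of \cite{AHJ} suggest taking a positive spanning set of each subspace, or one of their sum. When the subspaces are independent, both choices use more than $pk$ directions. At the other extreme, $k+1$ generic vectors with sum zero have a positive cosine measure relative to every one of the subspaces, but it may be arbitrarily small. This raises the question of what can be guaranteed with a given number of directions.

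Two boundary cases are understood. For $p=1$, the optimal order is due to Tikhomirov \cite{Tik} for at most $2k$ directions, and follows from \cite{BF,CP,Glu} for more; see also \cite{DVZ}. For $k=1$ and two opposite directions, the question is Fejes T\'oth's zone problem, whose answer $\sin(\pi/(2p))$ was proved by Jiang and Polyanskii \cite{JP}. Ball's complex plank theorem \cite{Ball} shows that the answer becomes $1/\sqrt p$ over the complex numbers. For general $k$, Noethen \cite{Noe} constructs well-separated common complements of a sequence of subspaces, with bounds that deteriorate as $k$ grows, and Peregudin \cite{Per} studies means of the volumes of projections on a common subspace. We know of no earlier sharp estimate for the cosine measure when both $p$ and $k$ vary.

The main goal of this paper is to provide one. We show that the square of the best guarantee with $k+s$ directions has order
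\begin{equation}\label{eq:Phi}
\Phi(p,k,s)=\min\left\{1,\ \frac1k\ln\Big(1+\frac{s}{pk}\Big)\right\}.
\end{equation}
The upper bound holds for all $s\ge1$. For $s\ge2$ the lower bound loses at most a factor $O(\ln(2pk))$, and it loses only an absolute constant if also $s\ge\min\{\sqrt k,\ln(2k)+\sqrt{\ln p}\}$. Formula \eqref{eq:Phi} is the formula for one subspace with $s$ replaced by $s/p$. In other words, the first $k$ directions are needed only once, and only the surplus is divided among the subspaces. A second goal is to show that $s=1$ is a true exception.

Our constructions maximize a product of determinants. The idea of proving plank theorems by maximizing a product, and the use of subharmonicity in the complex case, come from Ortega-Moreno \cite{OM1,OM2}, Zhao \cite{Zhao}, and Glazyrin, Karasev and Polyanskii \cite{GKP}. The main new step is an anisotropic Gaussian perturbation. It controls every singular value, and it makes about $\sqrt k$ extra real dimensions do the work of complex scalars.

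Section~\ref{sec:prel} contains the definitions and the published results that are used. Section~\ref{sec:upper} presents two families of subspaces that limit every set of directions. Section~\ref{sec:lower} constructs the sets for $s\ge2$, and Section~\ref{sec:minimal} treats $s=1$. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Preliminaries}\label{sec:prel}

The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projection on a subspace $W$ is $P_W$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A \emph{set of directions} is a nonempty finite set of nonzero vectors.

\begin{definition}[relative cosine measure \cite{AHJ}]
Let $L\neq\{0\}$ be a subspace of $\R^n$ and let $D\subseteq\R^n$ be a set of directions. Then
\[
\CM_L(D)=\min_{u\in L,\ \|u\|=1}\ \max_{d\in D}\frac{u^\top d}{\|d\|}.
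\]
\end{definition}

Adding directions cannot decrease this value. It is positive exactly when the projection of $D$ positively spans $L$, which requires $|D|\ge\dim(L)+1$.

\begin{definition}[best guarantee]
For positive integers $p$, $k$ and $s$, let
\[
\kappa(p,k,s)=\inf_{L_1,\dots,L_p}\ \sup_{|D|\le k+s}\ \min_{1\le i\le p}\CM_{L_i}(D),
\]
where the infimum is over all $n\ge k$ and all $k$-dimensional subspaces $L_1,\dots,L_p$ of $\R^n$.
\end{definition}

Throughout, $L_1,\dots,L_p$ are $k$-dimensional subspaces of $\R^n$, and the columns of $U_i\in\R^{n\times k}$ form an orthonormal basis of $L_i$. For a matrix $X\in\R^{n\times m}$ we write
\[
Z_i=U_i^\top X\in\R^{k\times m}\qquad\text{and}\qquad M_i=M_i(X)=Z_iZ_i^\top .
\]
The eigenvalues of $M_i$ do not depend on the choice of $U_i$.

The relative cosine measure describes exactly what a failed poll says about a gradient that lies in $L$, even if $D\not\subseteq L$. The argument is the standard one \cite{KLT}.

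\begin{proposition}\label{prop:gradient}
Let $D$ be a set of directions of common length $\Delta$ with $\CM_L(D)>0$, and let $\beta>0$. Consider the functions $f:\R^n\to\R$ with $\beta$-Lipschitz gradient such that $\nabla f(x^0)\in L$ and $f(x^0)\le f(x^0+d)$ for all $d\in D$. The largest value of $\|\nabla f(x^0)\|$ among them is $\gamma=\beta\Delta/(2\CM_L(D))$.
\end{proposition}

\begin{proof}
Let $g=\nabla f(x^0)$. Some $d\in D$ satisfies $-g^\top d\ge\CM_L(D)\|g\|\Delta$, and $0\le f(x^0+d)-f(x^0)\le g^\top d+\beta\Delta^2/2$. Hence $\|g\|\le\gamma$. Equality holds for $f(x^0+z)=-\gamma u^\top z+\beta\|z\|^2/2$, where the unit vector $u\in L$ attains $\CM_L(D)$.
\end{proof}

\begin{remark}
The extremal function has a constant Hessian, and $D$ may be symmetric. So the bound of order $\Delta^2$ for symmetric sets in \cite[Section 4.3]{AHJ}, which is proportional to the Lipschitz constant of the Hessian, does not hold as stated. A small counterexample is $f(x)=x^2-x$, $x^0=0$, $D=\{1,-1\}$. That bound is not used here.
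\end{remark}

We shall use the following published results.

\begin{lemma}[Tikhomirov \cite{Tik}]\label{lem:tik}
Let $P\subseteq\R^m$ be a polytope with $N$ vertices, where $m+1\le N\le2m$. If $P$ contains the ball of radius $a>0$ and is contained in the ball of radius $R$, both centered at the origin, then $a/R\le C\sqrt{N-m}/m$.
\end{lemma}

\begin{lemma}[\v{S}id\'ak \cite{Sid}]\label{lem:sidak}
For a standard Gaussian vector $g\in\R^m$, vectors $v_1,\dots,v_q\in\R^m$ and $t>0$, we have $\Prob(|g^\top v_j|\le t\text{ for all }j)\ge\prod_j\Prob(|g^\top v_j|\le t)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.1.4]{Ver}}]\label{lem:conc}
If $\theta$ is uniform on the unit sphere of $\R^m$ and $h$ is $1$-Lipschitz, then $\Prob(h(\theta)\ge\E h(\theta)+t/\sqrt m)\le2e^{-ct^2}$ for all $t>0$.
\end{lemma}

\begin{lemma}[{\cite{Zhao}, \cite[Lemma 2.1]{GKP}}]\label{lem:zhao}
If a nonzero real trigonometric polynomial of degree at most $p$ attains its largest absolute value at $0$, then it has no zero in $(-\frac{\pi}{2p},\frac{\pi}{2p})$.
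\end{lemma}

\section{Two families of subspaces that limit every set}\label{sec:upper}

The first family consists of mutually orthogonal subspaces. A unit vector cannot have a long projection on many of them, so we need bounds that account for the lengths of the projections. In the next lemma, part (i) is a weak form of an inequality of Ball and Prodromou \cite{BP}, and part (iii) follows Gluskin's method \cite{Glu}.

\begin{lemma}\label{lem:energy}
Let $v_1,\dots,v_{k+s}\in\R^k$ have norm at most $1$, and put $\rho=\sum_j\|v_j\|^2$. Suppose that $\gamma>0$ and $\max_ju^\top v_j\ge\gamma\|u\|$ for all $u\in\R^k$. Then
\begin{enumerate}[(i)]
\item $\gamma^2\le2\rho/k^2$;
\item $\gamma^2\le Cs\rho/k^3$ if $s\le k/2$;
\item $\gamma^2\le Ck^{-1}\ln(e+\rho/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polytope $K=\{u:|u^\top v_j|\le\gamma\text{ for all }j\}$ lies in the unit ball. Let $\mu_1\le\dots\le\mu_k$ be the eigenvalues of $\sum_jv_jv_j^\top$, and let $W$ be spanned by the first $\ell$ vectors of a corresponding orthonormal eigenbasis. A vertex $u$ of $K\cap W$ satisfies $|u^\top v_j|=\gamma$ for at least $\ell$ indices $j$. Hence $\mu_\ell\ge\sum_j(u^\top v_j)^2\ge\ell\gamma^2$. Summing over $\ell$ gives $\rho\ge k^2\gamma^2/2$.

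(ii) Discard the $\lfloor k/2\rfloor$ longest vectors. The others have norm at most $\sqrt{2\rho/k}$. Let $W$ be a subspace of dimension $m=\lceil k/2\rceil$ orthogonal to the discarded vectors. For nonzero $u\in W$, the positive maximum of $u^\top v_j$ is attained at one of the $m+s\le2m$ remaining vectors. So the convex hull of their projections on $W$ contains the ball of $W$ of radius $\gamma$. Lemma~\ref{lem:tik} gives $\gamma\le C\sqrt{2\rho/k}\,\sqrt s/m$.

(iii) Let $t^2=2\ln(e+\rho/k)\ge2$, and let $g$ be standard Gaussian in $\R^k$. If $a=\|v_j\|^2>0$, then
\[
\Prob(|g^\top v_j|>t)\le e^{-t^2/(2a)}\le e^{-t^2/2}e^{1-1/a}\le ae^{-t^2/2}\le1/e .
\]
Since $1-x\ge e^{-2x}$ on $[0,1/e]$, Lemma~\ref{lem:sidak} shows that $|g^\top v_j|\le t$ for all $j$ with probability at least $\exp(-2\rho e^{-t^2/2})\ge e^{-2k}$. On this event $\|g\|\le t/\gamma$. Bounding the Gaussian density by its maximum gives $\Prob(\|g\|\le R)\le(eR^2/k)^{k/2}$. Therefore $\gamma^2\le e^5t^2/k$.
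\end{proof}

\begin{theorem}\label{thm:upper}
Let $L_1,\dots,L_p$ be mutually orthogonal and let $s\ge1$. Every set $D$ of at most $k+s$ directions satisfies $\min_i\CM_{L_i}(D)\le C\sqrt{\Phi(p,k,s)}$.
\end{theorem}

\begin{proof}
We may assume that the directions are unit vectors and that $\gamma=\min_i\CM_{L_i}(D)>0$. By orthogonality, $\sum_i\sum_{d\in D}\|U_i^\top d\|^2\le k+s$. So for some $i$, Lemma~\ref{lem:energy} applies to the vectors $U_i^\top d$, padded with zero vectors if necessary, with $\rho\le(k+s)/p$. Put $x=s/(pk)$.

If $s\le k/2$, part (ii) gives $\gamma^2\le Cx/k$. If $k/2<s\le pk$, part (i) gives $\gamma^2\le6x/k$. In both cases $x\le1$, so $x\le2\ln(1+x)$. If $s>pk$, then $\rho/k\le2x$ and $e+2x\le(1+x)^3$, so part (iii) gives $\gamma^2\le Ck^{-1}\ln(1+x)$. Finally, $\gamma\le1$.
\end{proof}

The second family consists of hyperplanes around a common axis. When $p$ is much larger than $k^2$, it is worse than the orthogonal family for sets of the smallest possible size.

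\begin{example}\label{ex:pencil}
In $\R^{k+1}$, let $\nu_i=\cos(\pi i/p)e_1+\sin(\pi i/p)e_2$ and $L_i=\nu_i^\perp$ for $i=1,\dots,p$, where $e_1,e_2$ are coordinate vectors. Let $D$ have at most $k+1$ directions. It does not positively span $\R^{k+1}$, so some unit vector $z$ makes an angle of at least $\pi/2$ with every $d\in D$. The lines spanned by the $\nu_i$ are equally spaced in a plane, so $|z^\top\nu_i|\le\sin\frac{\pi}{2p}$ for some $i$. Thus $L_i$ contains a unit vector at angle at most $\frac\pi{2p}$ from $z$. This vector makes an angle of at least $\frac\pi2-\frac\pi{2p}$ with every $d\in D$, and therefore $\CM_{L_i}(D)\le\sin\frac{\pi}{2p}$.
\end{example}

\section{Constructing a shared set of directions}\label{sec:lower}

This section shows that, for $s\ge2$, no family is much worse than the orthogonal one. Half of the surplus is spent on extra dimensions for a subspace on which all the $L_i$ project well. The other half is spent on a positive spanning set of that subspace.

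\subsection{A plank theorem for subspaces}

We begin with two facts about Gaussian perturbations. The first says that a matrix with $r$ more columns than rows tolerates noise whose covariance has condition number up to $r$.

\begin{lemma}\label{lem:mean}
Let $r\ge1$, $t>0$, $Z\in\R^{k\times(k+r)}$ and $\eta\in\R^k$. Let $y\in\R^{k+r}$ be a centered Gaussian vector whose covariance has all its eigenvalues in $[t,rt]$. Then
\[
\E\ln\det\big((Z+\eta y^\top)(Z+\eta y^\top)^\top\big)\ge\ln\det(ZZ^\top).
\]
\end{lemma}

\begin{proof}
We may assume that $\eta\ne0$ and that $Z$ has rank $k$. After multiplying on the left by an orthogonal matrix and rescaling $t$, we may also assume that $\eta=e_1$. Let $z_1,\dots,z_k$ be the rows of $Z$, and let $V$ be the orthogonal complement of $z_2,\dots,z_k$. It has dimension $r+1$. The perturbed determinant equals the Gram determinant of $z_2,\dots,z_k$ multiplied by $\|z+w\|^2$, where $z=P_Vz_1$ and $w=P_Vy$. So it suffices to show that $\E\ln\|z+w\|^2\ge\ln\|z\|^2$.

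The covariance $\Sigma$ of $w$ on $V$ has $r+1$ eigenvalues in $[t,rt]$. Hence $\tr\Sigma\ge\|\Sigma\|+rt\ge2\|\Sigma\|$. For $\varepsilon>0$, the function $h(v)=\ln(\|v\|^2+\varepsilon)$ on $V$ therefore satisfies
\[
\tr\big(\Sigma\nabla^2h(v)\big)=\frac{2\tr\Sigma}{\|v\|^2+\varepsilon}-\frac{4v^\top\Sigma v}{(\|v\|^2+\varepsilon)^2}\ge0 .
\]
Gaussian integration by parts gives $\frac{d}{d\tau}\E h(z+\sqrt\tau w)=\frac12\E\tr(\Sigma\nabla^2h(z+\sqrt\tau w))\ge0$ for $\tau>0$. Thus $\E h(z+w)\ge h(z)$. Let $\varepsilon$ decrease to $0$ and apply monotone convergence.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $r,\ell\ge1$. Let $w_1,\dots,w_\ell$ be independent Gaussian vectors in $\R^{r+\ell}$ with arbitrary means and covariance $\omega I$, where $\omega>0$. Their Gram determinant $G$ satisfies $\E\ln G\ge\ell\ln\big(\omega(r+\ell)/(2e)\big)$.
\end{lemma}

\begin{proof}
Let $g$ be standard Gaussian in dimension $\nu\ge2$. For fixed $z$, the variable $\|z+g\|^2$ stochastically dominates $\|g\|^2$. Also $\E\ln\|g\|^2=\ln2+\psi(\nu/2)\ge\ln(\nu-1)$, by the bound $\psi(x)\ge\ln(x-\frac12)$ for the digamma function.

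Now $G$ is the product over $a$ of the squared distance from $w_a$ to the span of $w_1,\dots,w_{a-1}$. Conditionally on these vectors, the distance is the norm of a Gaussian vector with covariance $\omega I$ in dimension $r+\ell-a+1\ge2$. Hence $\E\ln G\ge\sum_{a=1}^\ell\ln(\omega(r+\ell-a))$. Finally,
\[
\prod_{a=1}^\ell(r+\ell-a)=\binom{r+\ell-1}{\ell}\ell!\ \ge\ \Big(\frac{r+\ell-1}{e}\Big)^\ell\ \ge\ \Big(\frac{r+\ell}{2e}\Big)^\ell. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:plank}
For all $k$-dimensional subspaces $L_1,\dots,L_p$ of $\R^n$ and every integer $r\ge1$, there is a matrix $X\in\R^{n\times(k+r)}$ with $\|X\|\le1$ such that the eigenvalues $\lambda_1\le\dots\le\lambda_k$ of each $M_i$ are positive and satisfy
\begin{equation}\label{eq:profile}
\frac1{\lambda_\ell}\le30p\Big(1+\frac{k}{r(r+\ell)}\Big),\qquad \ell=1,\dots,k .
\end{equation}
In particular,
\begin{equation}\label{eq:norms}
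\|M_i^{-1}\|\le30p\Big(1+\frac k{r^2}\Big)\qquad\text{and}\qquad \tr M_i^{-1}\le30pk\Big(1+\frac{\ln(1+k/r)}{r}\Big).
\end{equation}
\end{theorem}

\begin{proof}
On $\R^{n\times(k+r)}$, define
\[
F(X)=\sum_{j=1}^p\ln\det M_j(X)-p\|X\|_F^2\ \in[-\infty,\infty).
\]
Each determinant is a nonzero polynomial in $X$, so $F$ is finite somewhere. It is upper semicontinuous and tends to $-\infty$ as $\|X\|_F\to\infty$. Let $X$ be a maximizer. All the $M_j$ are then invertible, and $\nabla F(X)=0$ reads $pX=\sum_jU_jM_j^{-1}Z_j$. Thus $pX^\top X=\sum_jZ_j^\top M_j^{-1}Z_j$ is a sum of $p$ orthogonal projections, and $\|X\|\le1$.

Fix $i$ and $\ell$. Choose the columns $u_1,\dots,u_k$ of $U_i$ so that $M_i$ is diagonal with entries $\lambda_1\le\dots\le\lambda_k$. The rows $z_1,\dots,z_k$ of $Z_i$ are then orthogonal, with $\|z_a\|^2=\lambda_a$. Let $W\subseteq\R^{k+r}$ be the orthogonal complement of $z_{\ell+1},\dots,z_k$, so that $\dim W=r+\ell$. Put
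\[
N=k+r+(r-1)(r+\ell),\qquad t=\frac1{pN},\qquad X'=X+\sum_{a=1}^\ell u_ay_a^\top,
\]
where $y_1,\dots,y_\ell$ are independent centered Gaussian vectors with covariance $t(I+(r-1)P_W)$. This covariance has trace $tN$, and its eigenvalues lie in $[t,rt]$. We compare the terms of $\E F(X')$ with those of $F(X)$.

First, $p\,\E\|X'\|_F^2=p\|X\|_F^2+p\ell tN=p\|X\|_F^2+\ell$.

Second, for $j\ne i$ we have $U_j^\top X'=Z_j+\sum_a(U_j^\top u_a)y_a^\top$. Add the terms one at a time and apply Lemma~\ref{lem:mean} conditionally on the previous ones. This gives $\E\ln\det M_j(X')\ge\ln\det M_j(X)$.

Third, the rows of $U_i^\top X'$ are $z_a+y_a$ for $a\le\ell$ and $z_a$ for $a>\ell$. So $\det M_i(X')=G\prod_{a>\ell}\lambda_a$, where $G$ is the Gram determinant of the vectors $P_W(z_a+y_a)$, $a\le\ell$. These vectors have covariance $rtI$ on $W$. By Lemma~\ref{lem:gram} and $\prod_{a\le\ell}\lambda_a\le\lambda_\ell^\ell$,
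\[
\E\ln\det M_i(X')-\ln\det M_i(X)\ge\ell\ln\frac{rt(r+\ell)}{2e\lambda_\ell}.
\]

Since $F(X')\le F(X)$, the right-hand side is at most $\ell$. Therefore
\[
\frac1{\lambda_\ell}\le\frac{2e^2pN}{r(r+\ell)}\le2e^2p\Big(2+\frac{k}{r(r+\ell)}\Big).
\]
As $2e^2<15$, this proves \eqref{eq:profile}. For \eqref{eq:norms}, use $\sum_{\ell=1}^k1/(r+\ell)\le\ln(1+k/r)$.
\end{proof}

\begin{corollary}\label{cor:plank}
For all $k$-dimensional subspaces $L_1,\dots,L_p$ of $\R^n$, there is a subspace $V$ of dimension at most $k+\lceil\sqrt k\rceil$ such that $\|P_Vu\|\ge\|u\|/\sqrt{60p}$ for all $u\in L_1\cup\dots\cup L_p$.
\end{corollary}

\begin{proof}
Take $r=\lceil\sqrt k\rceil$, and let $V$ be the range of $X$. For $u=U_i\xi$, we have $\|P_Vu\|^2\ge\|X^\top u\|^2=\xi^\top M_i\xi\ge\|u\|^2/(60p)$.
\end{proof}

The order $1/\sqrt p$ cannot be improved. If the $L_i$ are mutually orthogonal and $\dim V\le2k$, then $\sum_i\|P_VU_i\|_F^2\le2k$, so some column $u$ of some $U_i$ has $\|P_Vu\|^2\le2/p$.

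\subsection{From a matrix to a set of directions}

The directions will be the images under $X$ of regular simplices lying in mutually orthogonal subspaces. Positive bases of this form are studied in \cite{HJP}. We rotate them at random, which greatly reduces the influence of the few small eigenvalues of the $M_i$.

Recall that if $a_0,\dots,a_m$ are the vertices of a regular simplex inscribed in the unit sphere of $\R^m$, then $\{v:a_j^\top v\le1\text{ for all }j\}$ is the simplex with vertices $-ma_j$. In particular, $\max_ja_j^\top v\ge\|v\|/m$ for all $v$.

\begin{proposition}\label{prop:directions}
Let $X\in\R^{n\times m}$ satisfy $\|X\|\le1$. Suppose that each $M_i$ is invertible, with $\tr M_i^{-1}\le\tau$ and $\|M_i^{-1}\|\le\sigma$. For every integer $b$ with $1\le b\le m$, there is a set $D$ of at most $m+b$ directions such that $\min_i\CM_{L_i}(D)\ge1/R$, where
\[
R^2=C\,\frac mb\,\Big(\tau+\sigma\min\{m,\ b\ln(2m)+\ln p\}\Big).
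\]
\end{proposition}

\begin{proof}
Split $\R^m$ into $b$ mutually orthogonal subspaces of dimensions $m_1,\dots,m_b\in[1,2m/b]$. Inscribe a regular simplex in the unit sphere of each, and let $A$ be the set of all $m+b$ vertices. The polytope $Q=\{v:a^\top v\le1\text{ for all }a\in A\}$ is a product of simplices. It has at most $(2m)^b$ vertices, each of squared norm $\sum_jm_j^2\le2m^2/b$.

Let $S_i=M_i^{-1}Z_i$. Then $S_iZ_i^\top=I$ and $S_iS_i^\top=M_i^{-1}$. The function $\theta\mapsto\|S_i\theta\|$ is $\sqrt\sigma$-Lipschitz, and its mean on the unit sphere is at most $\sqrt{\tau/m}$. Let $O$ be a uniformly random orthogonal matrix. Apply Lemma~\ref{lem:conc} with $t^2=C(b\ln(2m)+\ln p)$, and take a union bound over the indices $i$ and the vertices $v$ of $Q$. With positive probability, all of them satisfy
\[
\|S_iOv\|\le\frac{\|v\|}{\sqrt m}\big(\sqrt\tau+t\sqrt\sigma\big).
\]
Fix such an $O$. We also have $\|S_iOv\|\le\sqrt\sigma\|v\|$. Hence $\|S_iOv\|\le R$ at every vertex and, by convexity, on all of $Q$.

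Let $D$ consist of the nonzero vectors among the $XOa$, $a\in A$. Take a unit vector $u=U_i\xi\in L_i$, and put $v=O^\top Z_i^\top\xi\neq0$. The number $h=\max_{a\in A}u^\top XOa=\max_{a\in A}a^\top v$ is positive, and $v/h\in Q$. Therefore $1=\|\xi\|=\|S_iOv\|\le hR$. Since $\|XOa\|\le1$, it follows that $\max_{d\in D}u^\top d/\|d\|\ge h\ge1/R$.
\end{proof}

\subsection{The order of the best guarantee}

We can now prove the main result. Define
\[
\Lambda(p,k,s)=1+\frac{\min\{k,\ s\ln(2k)+\ln p\}}{s^2}.
\]
Notice that $\Lambda\le1+\min\{k,\ln(2pk)\}$ always, and that $\Lambda\le2$ when $s\ge\min\{\sqrt k,\ \ln(2k)+\sqrt{\ln p}\}$.

\begin{theorem}\label{thm:main}
Let $p,k\ge1$ and $s\ge2$. For all $k$-dimensional subspaces $L_1,\dots,L_p$ of $\R^n$, there is a set $D$ of at most $k+s$ directions with $\min_i\CM_{L_i}(D)\ge c\sqrt{\Phi(p,k,s)/\Lambda(p,k,s)}$. Consequently,
\[
c\,\frac{\Phi(p,k,s)}{\Lambda(p,k,s)}\ \le\ \kappa(p,k,s)^2\ \le\ C\,\Phi(p,k,s).
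\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the construction, put $x=s/(pk)$.

\textbf{Case (i): $s\le2k$.} Let $r=\lfloor s/2\rfloor$, $b=\lceil s/2\rceil$ and $m=k+r$. Then $m+b=k+s$, $r\ge s/3$ and $b\le m\le2k$. Put $\Gamma=\min\{k,s\ln(2k)+\ln p\}$. We have
\[
r\ln(1+k/r)\le\Gamma\qquad\text{and}\qquad\min\{m,\ b\ln(2m)+\ln p\}\le2\Gamma .
\]
Apply Proposition~\ref{prop:directions} to the matrix of Theorem~\ref{thm:plank}. By \eqref{eq:norms} and $\Gamma\le k$,
\[
R^2\le C\,\frac ks\left(pk\Big(1+\frac\Gamma{r^2}\Big)+p\Big(1+\frac k{r^2}\Big)\Gamma\right)\le C\,\frac{pk^2}{s}\,\Lambda .
\]
The claim follows because $\Phi\le x/k=s/(pk^2)$.

\textbf{Case (ii): $s>2k$ and $x\le9$.} Case (i) with surplus $2k$ shows that any $p'$ of the subspaces can be served by $3k$ directions, with relative cosine measures at least $c/\sqrt{p'k}$. Let $q=\min\{p,\lfloor(k+s)/(3k)\rfloor\}$, so that $q\ge p\min\{1,x/6\}$. Divide the subspaces into $q$ groups of size at most $2p/q$, and let $D$ be the union of the sets for the groups. Then $|D|\le k+s$, and every $\CM_{L_i}(D)$ is at least $c\sqrt{\min\{1,x\}/k}$. For $x\le9$ we have $\ln(1+x)\le3\min\{1,x\}$, so this is at least $c\sqrt\Phi$.

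\textbf{Case (iii): $x>9$.} Here the standard construction for one subspace can be used in each $L_i$. Let $j=\min\{k,\lfloor\log_3x\rfloor\}$. Split each $L_i$ into $\lceil k/j\rceil$ mutually orthogonal pieces of dimension at most $j$. In each piece, take a maximal set of unit vectors at mutual distances greater than $1$. By comparing volumes, it has at most $3^j$ elements. By maximality, every unit vector of the piece has inner product at least $1/2$ with one of them. The union $D$ of these sets has at most $pk3^j\le s$ elements. A unit vector of $L_i$ has a component of squared norm at least $j/(2k)$ in some piece. Hence $\CM_{L_i}(D)\ge\sqrt{j/(8k)}\ge c\sqrt\Phi$.
\end{proof}

The theorem can be read as a count of the directions needed for a given guarantee.

\begin{corollary}\label{cor:count}
There are absolute constants $c,C>0$ such that the following holds whenever $0<\gamma\le c/\sqrt k$. Any $p$ subspaces of dimension $k$ admit a set $D$ with $\min_i\CM_{L_i}(D)\ge\gamma$ and
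\[
|D|\le k+C\big(pk^2\gamma^2+\ln(2k)+\sqrt{\ln p}\big).
\]
If the subspaces are mutually orthogonal, every set with this guarantee has $|D|\ge k+cpk^2\gamma^2$.
\end{corollary}

\begin{proof}
Take $s=\lceil\max\{2,\ \ln(2k)+\sqrt{\ln p},\ C_1pk^2\gamma^2\}\rceil$. Then $\Lambda\le2$ and $\Phi\ge\frac12\min\{1/k,\ C_1\gamma^2\}$. Theorem~\ref{thm:main} gives the first claim if $C_1$ is large enough and $c$ is small enough. The second follows from Theorem~\ref{thm:upper} with $s=|D|-k\ge1$, since $\Phi\le s/(pk^2)$.
\end{proof}

For example, placing a regular simplex in each subspace gives the guarantee $1/k$ with up to $p(k+1)$ directions. Corollary~\ref{cor:count} shows that, for large $k$, the same guarantee is always attainable with $k+O(p+\ln k)$ directions, and that $k+\Omega(p)$ may be needed.

\section{The case of $k+1$ directions}\label{sec:minimal}

When $s=1$ there is no extra dimension to spend, and Lemma~\ref{lem:mean} is not available. We maximize the product of the determinants over matrices with $k$ orthonormal columns instead. The first step below reduces to the argument of \cite{OM1,Zhao} for lines. The last step averages a second-order condition over random skew-symmetric directions, a device also used in the analysis of orthogonal synchronization \cite{MB}.

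\begin{lemma}\label{lem:square}
There is a matrix $X\in\R^{n\times k}$ with orthonormal columns such that every $M_i$ is invertible and
\[
\|M_i^{-1}\|\le\Big(\sin\frac\pi{2p}\Big)^{-2},\qquad \tr M_i^{-1}\le2pk+Cp^2\ln(2p).
\]
\end{lemma}

\begin{proof}
The case $n=k$ is trivial, so let $n>k$. Choose $X$ with orthonormal columns maximizing $\prod_i|\det Z_i|$. The maximum is positive, as is seen by orthonormalizing a generic matrix. Complete $X$ to an orthogonal matrix $[X\ \,Y]$, and put $T_i=Z_i^{-1}U_i^\top Y$. From $U_i^\top U_i=I$ we get $(Z_i^\top Z_i)^{-1}=I+T_iT_i^\top$. Hence
\begin{equation}\label{eq:MT}
\|M_i^{-1}\|=1+\|T_i\|^2\qquad\text{and}\qquad\tr M_i^{-1}=k+\|T_i\|_F^2 .
\end{equation}
For $H\in\R^{(n-k)\times k}$, comparing $X$ with $(X+YH)(I+H^\top H)^{-1/2}$ gives
\begin{equation}\label{eq:max}
\prod_{i=1}^p|\det(I+T_iH)|\le\det(I+H^\top H)^{p/2}.
\end{equation}

\textbf{Step 1: the operator norm.} Let $x\in\R^k$ and $y\in\R^{n-k}$ be unit vectors, and put $\beta_i=x^\top T_iy$. Taking $H=(\tan\theta)\,yx^\top$ in \eqref{eq:max} shows that
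\[
\varphi(\theta)=\prod_{i=1}^p(\cos\theta+\beta_i\sin\theta)
\]
satisfies $|\varphi(\theta)|\le1=\varphi(0)$ for all real $\theta$. By Lemma~\ref{lem:zhao}, $|\beta_i|\le\cot\frac\pi{2p}$. Thus $\|T_i\|\le\cot\frac\pi{2p}$, and \eqref{eq:MT} gives the first claim.

\textbf{Step 2: a bound for all the $T_i$ together.} With $w=e^{\mathrm i\theta}$, the function $w^p\varphi(\theta)$ is a polynomial in $w$. It is bounded by $1$ on the unit circle, and hence on the disc. So, for $t>0$,
\[
\prod_{i=1}^p\Big(1+\frac{\beta_i^2}{t^2}\Big)\le\prod_{i=1}^p\Big(\cosh^2\frac1t+\beta_i^2\sinh^2\frac1t\Big)=|\varphi(\mathrm i/t)|^2\le e^{2p/t}.
\]
Since $2/\ln2<3$, at most $3p/t$ indices satisfy $|\beta_i|\ge t$.

Fix $y$, and number the subspaces so that the lengths $\alpha_i=\|T_iy\|$ are nonincreasing. Suppose that $\alpha_\ell>0$. Draw $x$ uniformly from the unit sphere of the span of $T_1y,\dots,T_\ell y$, which has some dimension $\nu\le\ell$. For a unit vector $v$ in this span, $\E(x^\top v)^2=1/\nu$ and $\E(x^\top v)^4\le3/\nu^2$. By the Paley--Zygmund inequality, each $i\le\ell$ satisfies $|\beta_i|\ge\alpha_\ell/(2\sqrt\ell)$ with probability at least $3/16$. For some $x$, at least $3\ell/16$ indices satisfy this inequality. The count above then gives $3\ell/16\le6p\sqrt\ell/\alpha_\ell$, that is, $\alpha_\ell\le32p/\sqrt\ell$. Summing the squares shows that
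\begin{equation}\label{eq:together}
\sum_{i=1}^p\|T_iy\|^2\le Cp^2\ln(2p)\,\|y\|^2\qquad\text{for all }y\in\R^{n-k}.
\end{equation}

\textbf{Step 3: the trace.} Take logarithms in \eqref{eq:max} for $\varepsilon H$ and for $-\varepsilon H$, add, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This yields
\[
-\sum_{j=1}^p\tr\big((T_jH)^2\big)\le p\|H\|_F^2 .
\]
Fix $i$ and take $H=T_i^\top\Omega$, where $\Omega\in\R^{k\times k}$ is skew-symmetric with independent standard Gaussian entries above the diagonal. From $\E\,\Omega_{ab}\Omega_{a'b'}=\delta_{aa'}\delta_{bb'}-\delta_{ab'}\delta_{ba'}$ we get $\E\|H\|_F^2=(k-1)\|T_i\|_F^2$, and $\E\tr((B\Omega)^2)=\|B\|_F^2-(\tr B)^2$ for every $B\in\R^{k\times k}$. Taking expectations, and applying \eqref{eq:together} to the columns of $T_i^\top$, gives
\[
\|T_i\|_F^4\le\sum_j\big(\tr(T_jT_i^\top)\big)^2\le p(k-1)\|T_i\|_F^2+\sum_j\|T_jT_i^\top\|_F^2\le\big(pk+Cp^2\ln(2p)\big)\|T_i\|_F^2 .
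\]
The second claim now follows from \eqref{eq:MT}.
\end{proof}

\begin{theorem}\label{thm:minimal}
For all $p,k\ge1$,
\[
\max\left\{\frac1k\sin\frac\pi{2p},\ \frac{c}{\sqrt{pk^2+p^2k\ln(2pk)}}\right\}\ \le\ \kappa(p,k,1)\ \le\ \min\left\{\sin\frac\pi{2p},\ \frac{C}{k\sqrt p}\right\}.
\]
\end{theorem}

\begin{proof}
The upper bounds are Example~\ref{ex:pencil} and Theorem~\ref{thm:upper}. Let $X$ be given by Lemma~\ref{lem:square}, and let $D$ be the image under $X$ of the vertices of a regular simplex inscribed in the unit sphere of $\R^k$. The elements of $D$ are unit vectors, and every unit vector $u\in L_i$ satisfies
\[
\max_{d\in D}u^\top d\ge\frac{\|X^\top u\|}{k}\ge\frac1k\sin\frac\pi{2p}.
\]
For the other lower bound, apply Proposition~\ref{prop:directions} with $m=k$, $b=1$, $\tau=2pk+Cp^2\ln(2p)$ and $\sigma=p^2$. This value of $\sigma$ is allowed because $\sin\frac\pi{2p}\ge1/p$.
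\end{proof}

Thus $\kappa(p,k,1)^2$ still has the order \eqref{eq:Phi} when $p\ln(2pk)\le k$, but it has a smaller order when $p/k^2\to\infty$. For fixed $k$, Theorem~\ref{thm:minimal} gives $\kappa(p,k,1)=\Theta(1/p)$, whereas Theorem~\ref{thm:main} and $\Lambda\le1+k$ give $\kappa(p,k,2)=\Theta(1/\sqrt p)$. A single additional direction changes the exponent.

\section{Conclusion}\label{sec:conclusion}

This paper measures what is gained by letting the directions leave the subspaces that they serve. Theorem~\ref{thm:upper} bounds the guarantee of every set of $k+s$ directions on mutually orthogonal subspaces. Theorem~\ref{thm:main} attains this bound on every family, up to an absolute constant, when $s\ge2$ and $s\ge\min\{\sqrt k,\ln(2k)+\sqrt{\ln p}\}$. Theorem~\ref{thm:minimal} shows that the bound cannot always be attained when $s=1$. By Proposition~\ref{prop:gradient}, these results translate directly into bounds on the gradient after a failed poll.

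The gain is in the number of directions needed for a given guarantee. Sharing directions does not improve the order of the quantity $|D|/\min_i\CM_{L_i}(D)^2$, the analogue of the complexity factor in \cite{DVZ}. On orthogonal subspaces, Lemma~\ref{lem:energy}(i) shows that this quantity is at least $pk^2/2$ whenever the minimum is positive.

Three questions remain open. We do not know whether the factor $\Lambda$ can be removed for the smallest surpluses $s\ge2$. For $s=1$ and $p\ln(2pk)$ much larger than $k$, the dependence on $k$ is not determined. Finally, the constructions use global maximizers of nonconcave functions, and we have not given an efficient algorithm to compute the sets.

\end{document}
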